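# Compiling Cycle Resolution into Preference Rules over Conflicting Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference rules state which of two conflicting facts in an inconsistent knowledge base should be kept. Combining several rules creates cycles, which are currently removed by recursive post-processing. We ask when this step can be replaced by first-order rules that are acyclic by construction.

For the *going down* strategy and rules that compare facts by attributes such as date or reliability, we classify all sets of functional dependencies and all DL-Lite$_{\mathsf{core}}$ ontologies. Either every such ruleset can be compiled, even though its cycles may be arbitrarily long, or two such rules already yield an NL-complete problem. For binary denial constraints and preferences that compare all conflicting pairs, cycle removal is first-order definable from the preference graph exactly when the conflict graphs have no long induced paths.

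The positive results rest on a dichotomy for directed reachability. On the digraphs whose underlying graph lies in a hereditary class, reachability is first-order definable if the class excludes a path and a trivially perfect graph as induced minors. Otherwise it is NC¹-hard under non-uniform projections. This extends the theorem of Nickelsen and Tantau on bounded independence number to a complete characterization.

## 1 Introduction

A standard way to query an inconsistent knowledge base (KB) is to reason over its repairs. An acyclic *priority relation* between conflicting facts allows one to keep only the optimal repairs (Staworko, Chomicki, and Marcinkowski 2012). Bienvenu et al. (2025) proposed to obtain this relation from *preference rules*, such as "prefer the newer fact" and "prefer the more reliable fact". Since rules may disagree, they considered two remedies: checking in advance that a ruleset never produces a cycle, and deleting cycles after the rules have been evaluated. The second remedy computes transitive closures, and it exceeds the time or memory limits on the larger datasets of their experiments.

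We ask whether the second remedy can be reduced to the first. *Given rules that may produce cycles, is there an acyclic ruleset that directly produces the outcome of cycle resolution?* Rule bodies are first-order and lying on a cycle is not a first-order property, so one might expect this to require short cycles. We show that it does not.

After the background in Section 2, we introduce in Section 3 a graph parameter, the *rank*. We prove that going down, the strategy that Bienvenu et al. found fastest, can be compiled into rules on preference graphs of bounded rank. We also prove that a hereditary graph class has bounded rank exactly when reachability is first-order definable on all digraphs over it. Section 4 turns these results into classifications of logical theories. One covers binary denial constraints, for preferences that compare all conflicting pairs and formulas that read only the preference graph. The other covers functional dependencies and DL-Lite$_{\mathsf{core}}$, allows ties, and has a lower bound that holds against arbitrary first-order rules. Sections 5 and 6 discuss related and future work. All proofs are in the appendix.

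## 2 Preliminaries

**Knowledge bases.** A KB $(\mathcal D,\mathcal T)$ consists of a finite set $\mathcal D$ of facts, over an infinite supply of constants, and a finite theory $\mathcal T$. A *conflict* is a minimal subset of $\mathcal D$ that is inconsistent with $\mathcal T$. The *conflict graph* has vertex set $\mathcal D$, and two distinct facts are adjacent if some conflict contains both.

A *denial constraint* forbids a conjunction of relational atoms and inequalities, with every variable occurring in a relational atom. It is *binary* if it has at most two relational atoms. Functional dependencies (FDs) are a special case.

A DL-Lite$_{\mathsf{core}}$ ontology has axioms $B\sqsubseteq(\neg)B'$ between *basic concepts* $A$, $\exists R$, $\exists R^-$. The fact $A(a)$ *asserts* $A$ of $a$, and $R(a,b)$ asserts $\exists R$ of $a$ and $\exists R^-$ of $b$. A dataset is inconsistent iff it asserts of some constant two basic concepts $B,B'$, possibly equal, with $\mathcal T\models B\sqsubseteq\neg B'$ (Calvanese et al. 2007). Such an ontology thus has the same conflicts as a set of binary denial constraints.

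**Preference rules.** We follow Bienvenu et al. (2025). An *instance* is a dataset together with a meta-database, which gives each fact an identifier $\mathbf{id}(\alpha)$ and stores information about identifiers. A rule has the form $\mathsf{Cond}(x_1,x_2)\to\mathsf{pref}(x_1,x_2)$. We use their language $\mathcal{PL}_{\mathsf{DL}}$, in which $\mathsf{Cond}$ may be any first-order condition on the data and metadata. Once $\mathcal T$ is fixed, a rule with ontology atoms abbreviates finitely many rules without them. A ruleset is *strongly acyclic* if the pairs it induces form an acyclic relation on every KB and meta-database.

**Cycle resolution.** A ruleset $\Sigma$ is partitioned into levels $\Sigma_1,\dots,\Sigma_n$. The *preference graph* $G_i$ has vertex set $\mathcal D$. It has an arc $\alpha\to\beta$ when $\alpha,\beta$ are adjacent in the conflict graph and some rule of level at most $i$ prefers $\alpha$ to $\beta$. The least such $i$ is the *level* of the arc. We omit pairs $(\alpha,\alpha)$, which going down always deletes.

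Going down produces the following acyclic relation (see the proof of Theorem 6 of Bienvenu et al. 2025):

$$\alpha\succ^d\beta\iff \alpha\to\beta\text{ has some level } i\text{ and lies on no cycle of }G_i .$$

With a single level, their *grounded* and *refined going up* strategies give the same relation on these graphs. We write $\mathrm{res}(G)$ for the set of arcs of $G$ that lie on no cycle.

**Graphs.** Digraphs are finite and loopless and may have 2-cycles. A digraph is *over* a graph $H$ if forgetting directions yields $H$. Undirected notions applied to a digraph refer to $H$. Two vertex sets are *anticomplete* if they are disjoint and no edge joins them; otherwise they *touch*. Connected sets are nonempty.

We write $N[v]$ for $v$ together with its neighbours, and $N^-[v]$ for $v$ together with its in-neighbours. The ball $B_r(A)$ consists of the vertices reachable from $A$ along at most $r$ arcs.

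A graph is *$P_t$-free* if it has no induced path on $t$ vertices. A class is *hereditary* if it is closed under isomorphism and induced subgraphs. A graph $F$ is an *induced minor* of $H$ if its vertices can be represented by disjoint connected *branch sets* of $H$ that touch exactly when the vertices are adjacent. A graph is *trivially perfect* if it is obtained from a rooted forest by joining each node to all its ancestors.

## 3 Compiling Cycle Resolution into Rules

### 3.1 Compilations

**Definition 1.** Fix $\mathcal T$. A *compilation* of $\Sigma$ on a class of instances is a finite, strongly acyclic ruleset in $\mathcal{PL}_{\mathsf{DL}}$ whose induced relation is contained in $\succ^d$ on all instances and equals $\succ^d$ on the class.

Searching for short cycles does not give a compilation, even for a single key.

**Example 1.** Let $\alpha_1,\dots,\alpha_m$ share a key value, and put "prefer the newer fact" and "prefer the more reliable fact" on one level. Start from the ranking $\alpha_1,\dots,\alpha_m$. For dates, exchange positions 1 and 2, positions 3 and 4, and so on. For reliability, exchange positions 2 and 3, positions 4 and 5, and so on.

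The arcs are $\alpha_i\to\alpha_j$ for $i<j$, and $\alpha_{i+1}\to\alpha_i$. Going down deletes $\alpha_1\to\alpha_m$, but the only cycle through this arc visits all $m$ facts.

### 3.2 Reachability in Graphs of Bounded Rank

**Definition 2.** The *rank* $\mathrm{rk}(X)$ of a vertex set $X$ is the largest value given by the following clauses, with $\mathrm{rk}(\emptyset)=0$.

- Every nonempty set has rank at least 1.
- For $k\ge1$, a set has rank at least $k+1$ if it has a connected subset that contains two anticomplete sets of rank at least $k$.

The rank of a graph is that of its vertex set.

Cliques have rank 1, and graphs of independence number $a$ have rank at most $1+\log_2a$. Complete multipartite graphs and split graphs have rank at most 2, since they have no two anticomplete edges. Paths and trivially perfect graphs have unbounded rank.

Every tournament has a vertex that reaches all others in two steps. Our main lemma is an analogue for bounded rank.

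**Lemma 1.** *For every $k\ge1$ there is $h$ such that every connected digraph of rank at most $k$, with vertex set $V$, has a nonempty set $A$ of at most $h$ vertices with $\mathrm{rk}(V\setminus B_5(A))\le k-1$.*

Removing such a ball $k$ times exhausts the reachable part of a digraph. Since only the centres need to be quantified, this gives a formula.

**Theorem 1.** *For every $k$ there is a first-order formula $\psi_k(x,y)$ over the arc relation such that, in every digraph:*

*(a) if $y$ is reachable from $x$, then $\psi_k(x,y)$ holds;*

*(b) the converse holds whenever the set of vertices reachable from $x$ has rank at most $k$.*

Part (a) has no hypothesis. Negating $\psi_k$ therefore never keeps an arc that lies on a cycle.

**Theorem 2.** *Let $\mathcal T$ be a set of denial constraints or a DL-Lite$_{\mathsf{core}}$ ontology. For every $k$, every ruleset $\Sigma\subseteq\mathcal{PL}_{\mathsf{DL}}$ has a compilation on the instances whose preference graphs $G_1,\dots,G_n$ all have rank at most $k$.*

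### 3.3 Bounded Rank Is Necessary

No weaker hereditary condition on the underlying graph suffices to define reachability.

**Theorem 3.** *For a hereditary class $\mathcal C$ of finite graphs, the following are equivalent.*

1. *$\mathcal C$ has bounded rank.*
2. *There are a path and a trivially perfect graph, neither of which is an induced minor of a member of $\mathcal C$.*
3. *One first-order formula defines reachability in all digraphs over members of $\mathcal C$.*
4. *Non-uniform AC⁰ circuits decide reachability on those digraphs.*

*If these conditions fail, reachability on those digraphs is NC¹-hard under non-uniform projections.*

Here a *projection* is a polynomial-size reduction in which each output bit is a constant, an input bit or a negated input bit.

## 4 Classifying Logical Theories

We now look for theories under which the rank is bounded on all datasets. Some assumption on the preferences is needed. The rule $\mathsf{Better}(x_1,x_2)\to\mathsf{pref}(x_1,x_2)$ lets the metadata describe an arbitrary digraph on facts that share a key value.

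**Definition 3.** An instance is *complete* for $\Sigma$ if every $G_i$ is a digraph over the conflict graph. It is *complete up to ties* if for each $i$ there is an equivalence relation $\approx_i$ on facts such that two conflicting facts are adjacent in $G_i$ exactly when they are not $\approx_i$-equivalent.

A *criterion* is a rule that prefers the fact with the larger value of some attribute. An instance is *well formed* if each fact has exactly one value for each attribute used and the values are linearly ordered. For a ruleset of criteria, distributed over levels in any way, every well-formed instance is complete up to ties. Indeed, let $\approx_i$ be agreement on the attributes used in the first $i$ levels.

### 4.1 Binary Denial Constraints

Theorem 3 has two obstructions, but for conflict graphs it is enough to exclude long paths.

**Theorem 4.** *Let $\mathcal T$ be a set of binary denial constraints.*

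1. *If for some $t$ all conflict graphs of $\mathcal T$ are $P_t$-free, then they have bounded rank. One first-order formula over the arc relation then defines $\mathrm{res}(G)$ for all digraphs $G$ over these graphs. Every ruleset in $\mathcal{PL}_{\mathsf{DL}}$ has a compilation on its complete instances.*
2. *Otherwise, no AC⁰ circuit family computes $\mathrm{res}(G)$ from the adjacency matrix for all digraphs $G$ over conflict graphs of $\mathcal T$. In particular, no first-order formula over the arc relation defines it.*

The second item concerns methods that read only the preference graph. Rules can also read the arguments of facts. Our next lower bound allows for this.

### 4.2 Functional Dependencies and DL-Lite

A set of FDs has an *lhs chain* if, for each predicate, the left-hand sides are linearly ordered by inclusion (Livshits, Kimelfeld, and Wijsen 2021). Primary keys are an example. A satisfiable basic concept $B$ is *exposed* if $\mathcal T\models B\sqsubseteq\neg B'$ for some satisfiable basic concept $B'$.

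**Definition 4.** A set of FDs is *tame* if it is equivalent to one with an lhs chain. A DL-Lite$_{\mathsf{core}}$ ontology is *tame* if there is no role $R$ for which both $\exists R$ and $\exists R^-$ are exposed.

**Theorem 5.** *Let $\mathcal T$ be a set of FDs or a DL-Lite$_{\mathsf{core}}$ ontology.*

1. *If $\mathcal T$ is tame, every ruleset in $\mathcal{PL}_{\mathsf{DL}}$ has a compilation on the instances that are complete up to ties. In particular, for every ruleset of criteria, $\succ^d$ is first-order definable on well-formed instances.*
2. *Otherwise, for the ruleset consisting of two criteria on one level, deciding $\alpha\succ^d\beta$ is NL-complete in data complexity. This holds already on well-formed instances without ties, and the ruleset has no compilation on those instances.*

The ruleset in item 2 has one level, so the lower bound also applies to the grounded and refined going up strategies.

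**Example 2.** The university ontology of Bienvenu et al. (2025) has one role, $\mathsf{Teach}$. Its axioms $\exists\mathsf{Teach}\sqsubseteq\mathsf{Fac}$ and $\mathsf{Adm}\sqsubseteq\neg\mathsf{Fac}$ make $\exists\mathsf{Teach}$ exposed, while $\exists\mathsf{Teach}^-$ is not exposed. The ontology is tame, so any combination of criteria can be compiled. After adding $\exists\mathsf{Teach}^-\sqsubseteq\neg\mathsf{Fac}$, resolving cycles between date and reliability is NL-complete.

## 5 Related Work

Preference rules, their acyclicity notions and the resolution strategies are due to Bienvenu et al. (2025). They relate going down to the non-defeated repair of Benferhat, Bouraoui, and Tabia (2015). With levels in place of margins, going down also matches the Split Cycle voting method (Holliday and Pacuit 2023). Fagin et al. (2016) study declaratively specified priorities in information extraction, and Bienvenu et al. (2026) improve query answering once a priority relation is given. To our knowledge, the first-order definability of the resolved relation has not been considered. The lhs chain condition is known to separate the easy and hard cases of counting repairs, and to characterize the FD sets with $P_4$-free conflict graphs (Livshits, Kimelfeld, and Wijsen 2021).

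The closest result to Theorem 1 is that of Nickelsen and Tantau (2005), who proved that reachability is first-order definable for tournaments and for digraphs of bounded independence number. Tantau (2006) examined further graph parameters. Bounded rank is strictly more general than bounded independence number, and Theorem 3 shows that it is the exact hereditary condition. Rank is incomparable with the $\alpha$-treedepth of Choi et al. (2025), which is 1 on trivially perfect graphs and unbounded on complete bipartite graphs.

Our proofs use several known ideas. Fractional domination via the minimax theorem goes back to Fisher and Ryan (1995); see also Harutyunyan et al. (2018). Rounding it through VC-dimension is an established method for tournaments (see Bourneuf, Charbit, and Thomassé 2025). In our setting the in-neighbourhoods can have unbounded VC-dimension. We combine the double sampling argument of Haussler and Welzl (1987) with quasi-kernels (Chvátal and Lovász 1974), so that only a random sample needs to have few traces. Lemma 3 adapts the path argument of Gyárfás (1987), which Harms and Zamaraev (2024) also applied to graphs without large half graphs.

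## 6 Conclusion and Future Work

For FDs and DL-Lite$_{\mathsf{core}}$, we have determined when going down can be replaced by acyclic rules for all combinations of criteria. The underlying characterization of first-order reachability applies to every hereditary graph class.

Three questions remain open. We do not know whether Theorem 4(2) extends, for all binary denial constraints, to rules that read the arguments of facts. We have not classified the grounded and refined going up strategies with several levels. Finally, our formulas are very large, and we make no claim about their practical efficiency. It would be useful to find small ones for primary keys.

## A Appendix: Omitted Proofs

We use the following consequences of Definition 2.

- **(R1)** Rank is monotone under inclusion, and a nonempty set has a component of the same rank.
- **(R2)** In a connected set of rank at most $k$, any two subsets of rank at least $k$ touch.
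- **(R3)** A graph of rank at most $k$ is $P_t$-free for $t=2^{k+1}-1$. To see this, split a path at its middle vertex and use induction.
- **(R4)** In a $P_t$-free graph, a set of rank at least $k\ge1$ contains a connected set of rank at least $k$ with at most $t(2^k-1)$ vertices. For the induction step, join two small witnesses by a shortest path within the enclosing connected set.
- **(R5)** Rank does not increase under induced minors, since replacing vertices by branch sets preserves connectedness and anticompleteness.
- **(R6)** A set of rank at least $k\ge2$ contains $2^{k-2}$ pairwise anticomplete edges.

### A.1 Proofs of Lemma 1 and Theorems 1 and 2

**Lemma 2.** *For all $t\ge2$ and $0<\varepsilon\le1$ there is $h$ with the following property. Let $\mu$ be a probability distribution on the vertex set $V$ of a $P_t$-free digraph, and call $v$ heavy if $\mu(N^-[v])\ge\varepsilon$. Then there is a nonempty set $A$ of at most $h$ vertices such that $B_5(A)$ contains every heavy vertex.*

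*Proof.* Choose an integer $M$ with $\varepsilon M\ge8$ and $(2M+1)^t2^{-\varepsilon M/2}<1/4$. Let $\delta=1/(16M^2)$.

Every digraph has an independent set from which all vertices can be reached along at most two arcs (Chvátal and Lovász 1974). Let $Q$ be such a set for the subdigraph induced by the heavy vertices. It suffices to find $A$ with $Q\subseteq B_3(A)$.

Start with $A_0=\emptyset$. While some $x$ satisfies $\mu(B_2(x)\setminus B_2(A_0))>\delta$, add it to $A_0$. At the end $|A_0|\le1/\delta$, and $U=V\setminus B_2(A_0)$ satisfies
$$\mu(B_2(x)\cap U)\le\delta\quad\text{for all }x.\tag{1}$$
Let $Q'=Q\setminus B_3(A_0)$. Then $N^-[v]\subseteq U$ for all $v\in Q'$. We will find $M$ vertices that meet all these sets $N^-[v]$. Adding them to $A_0$ proves the lemma with $h=16M^2+M$.

Draw $z_1,\dots,z_{2M}$ independently from $\mu$. Call the sample *scattered* if there are no $i\ne j$ with $z_j\in U\cap B_2(z_i)$. By (1), this fails with probability less than $4M^2\delta=1/4$. The *trace* of $v\in Q'$ is $\mathrm{tr}(v)=\{i: z_i\in N^-[v]\}$.

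*Claim: a scattered sample has at most $(2M+1)^t$ distinct traces of size at least 2.*

All traces are subsets of $J=\{j:z_j\in U\}$. The vertices $z_j$ with $j\in J$ are distinct and pairwise non-adjacent. Let $|\mathrm{tr}(v)|\ge2$ and $j\in J$, and choose $i\in\mathrm{tr}(v)\setminus\{j\}$. If $v=z_j$ or $v\to z_j$, then $z_j\in B_2(z_i)$, which is excluded. Hence $v\ne z_j$, and $v$ is adjacent to $z_j$ exactly when $j\in\mathrm{tr}(v)$.

Suppose these traces shatter a set $\{i_1,\dots,i_t\}$. For each $l<t$, choose $v_l\in Q'$ whose trace meets this set in exactly $\{i_l,i_{l+1}\}$. Since $Q$ is independent, $z_{i_1}v_1z_{i_2}\cdots v_{t-1}z_{i_t}$ is an induced path, a contradiction. The Sauer–Shelah lemma now gives the claim.

Let $\mathcal E$ be the event that some trace avoids $\{1,\dots,M\}$. Let $\mathcal E'$ be the event that some trace of size at least $\varepsilon M/2$ does so.

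Fix a first half of the sample for which $\mathcal E$ holds, with witness $v$. The size of $\mathrm{tr}(v)$ is then binomial with mean $\lambda\ge\varepsilon M\ge8$. By Chebyshev's inequality it is at least $\lambda/2$ with probability at least $1-4/\lambda\ge1/2$. Thus $\Pr[\mathcal E]\le2\Pr[\mathcal E']$.

Now exchange $z_i$ and $z_{M+i}$ with probability $1/2$, independently for each $i\le M$. This leaves the distribution of the sample unchanged. A fixed trace of size $s$ ends up entirely in the second half with probability at most $2^{-s}$. Since $\varepsilon M/2\ge2$, the claim gives
$$\Pr[\mathcal E']<\tfrac14+(2M+1)^t2^{-\varepsilon M/2}<\tfrac12 .$$
Hence $\Pr[\mathcal E]<1$, and some choice of $z_1,\dots,z_M$ is as required. ∎

**Proof of Lemma 1.** Put $t=2^{k+1}-1$ and $m=t2^k$. The digraph is $P_t$-free by (R3). Call a set a *core* if it has rank at least $k$ and at most $m$ vertices. By (R4), it suffices to make $B_5(A)$ meet every core. We may assume that a core exists.

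For cores $C,C'$, let $W(C,C')=1$ if $C$ meets $N^-[v]$ for some $v\in C'$, and let $W(C,C')=0$ otherwise. By (R2), $W(C,C')+W(C',C)\ge1$ for all $C,C'$. Thus $q^{\mathsf T}Wq\ge1/2$ for every distribution $q$ on cores. By the minimax theorem, there is a distribution $p$ on cores such that
$$\Pr_{C\sim p}[W(C,C')=1]\ge1/2\quad\text{for every core }C'.$$

Let $\mu$ be the distribution of a uniformly chosen vertex of $C\sim p$. For every core $C'$, the set $\bigcup_{v\in C'}N^-[v]$ has measure at least $1/(2m)$. So some $v\in C'$ has $\mu(N^-[v])\ge1/(2m^2)$. Apply Lemma 2 with $\varepsilon=1/(2m^2)$. ∎

**Proof of Theorem 1.** We define formulas $\psi_k^U$ with an additional unary predicate $U$, and prove (a) and (b) for $x,y\in U$ and reachability in $G[U]$. The theorem is the case $U=V$.

Let $\psi_0^U$ be true. Then (a) is trivial and (b) is vacuous.

For $k\ge1$, take $h$ from Lemma 1. Given $\vec a=(a_1,\dots,a_h)$, let $Z=\{x\}\cup B_5(\vec a)$, with the ball computed in $G[U]$, and let $U'=U\setminus Z$. Both sets are first-order definable from $x$, $\vec a$ and $U$. Define $\psi_k^U(x,y)$ as
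$$\forall\vec a\in U\ \Big(y\in Z\ \lor\ \big(y\in U'\land\exists z\in Z\ \exists u\in U'\ (E(z,u)\land\psi_{k-1}^{U'}(u,y))\big)\Big),$$
where $E$ is the arc relation.

(a) Take a path from $x$ to $y$ in $G[U]$, and any $\vec a$. If $y\notin Z$, let $z$ be the last vertex of the path in $Z$ and let $u$ be the next one. The rest of the path lies in $U'$, so $\psi_{k-1}^{U'}(u,y)$ holds by induction.

(b) The set $R$ reachable from $x$ in $G[U]$ is connected and has rank at most $k$. Let $\vec a$ list, with repetitions if necessary, the set given by Lemma 1 for $G[R]$. No arc of $G[U]$ leaves $R$, so $Z\subseteq R$ and $\mathrm{rk}(R\setminus Z)\le k-1$.

Suppose that $\psi_k^U(x,y)$ holds. If $y\in Z$, we are done. Otherwise the witness $u$ lies in $R\setminus Z$, as does everything reachable from $u$ in $G[U']$. By induction, $y$ is reachable from $u$, and hence from $x$. ∎

**Proof of Theorem 2.** Only facts over the finitely many predicates of $\mathcal T$ occur in conflicts. A quantifier over such facts is a finite combination of quantifiers over tuples. Conflicts have bounded size, and whether a bounded set of facts is a conflict depends only on their predicates and on equalities among their arguments and the constants of $\mathcal T$. So the arc relation $E_i$ of $G_i$ is first-order definable from the instance.

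Let $E_0$ be empty, and put
$$\theta(\alpha,\beta)=\bigvee_{i=1}^n\Big(E_i(\alpha,\beta)\land\neg E_{i-1}(\alpha,\beta)\land\neg\psi_k[E_i](\beta,\alpha)\Big),$$
where $\psi_k[E_i]$ is $\psi_k$ evaluated in $G_i$. For all predicates $P,P'$ of $\mathcal T$, take the $\mathcal{PL}_{\mathsf{DL}}$ rule
$$x_1=\mathbf{id}(P(\vec y))\land x_2=\mathbf{id}(P'(\vec z))\land\theta(P(\vec y),P'(\vec z))\to\mathsf{pref}(x_1,x_2).$$

By Theorem 1(a), these rules always induce a subrelation of $\succ^d$. By Theorem 1(b), they induce all of $\succ^d$ when every $G_i$ has rank at most $k$. They contain no ontology atoms, so they induce the same acyclic relation whatever the theory of the KB is. They are therefore strongly acyclic. ∎

### A.2 Proof of Theorem 3

A *$d$-frame* in a graph assigns a vertex $v_s$ to each binary word $s$ of length less than $d$, and a connected *leaf set* $L_\ell$ to each binary word $\ell$ of length $d$, such that:

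- all these objects are pairwise disjoint;
- objects assigned to words that are incomparable in the prefix order are anticomplete;
- $v_s$ has a neighbour in $L_\ell$ whenever $s$ is a prefix of $\ell$.

**Lemma 3.** *For all $t\ge2$ and $d$, every $P_t$-free graph of sufficiently large rank contains a $d$-frame.*

*Proof.* For a vertex set $W$, call a set *$W$-good* if it is connected and meets $N[w]$ for every $w\in W$. Define $\mathrm{rk}_W$ like the rank, except that $\mathrm{rk}_W(X)\ge1$ means that $X$ contains a $W$-good set. Then $\mathrm{rk}_\emptyset=\mathrm{rk}$, property (R1) still holds, and every connected set of positive $W$-rank is $W$-good.

*Claim: if $g\ge1$ and $\mathrm{rk}_W(X)\ge tg$, then $\mathrm{rk}_{W\cup\{v\}}(X)\ge g$ for some $v\in X$.*

Suppose not. Take $v\in X$ and $Y\subseteq X$ with $r=\mathrm{rk}_W(Y)\ge g$. Unfolding the definition $g-1$ times yields $2^{g-1}$ connected subsets of $Y$, each of $W$-rank at least $r-g+1$. If all of them met $N[v]$, they would witness $\mathrm{rk}_{W\cup\{v\}}(Y)\ge g$. Hence one avoids $N[v]$, and
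$$\mathrm{rk}_W(Y\setminus N[v])\ge r-g+1.\tag{2}$$

Let $C_0$ be a component of $X$ of maximum $W$-rank, and pick $v_1\in C_0$. For $i=1,\dots,t-1$, let $C_i$ be a component of $C_{i-1}\setminus N[v_i]$ of maximum $W$-rank. By (2), $\mathrm{rk}_W(C_i)\ge tg-i(g-1)\ge g$.

The set $C_{i-1}$ is connected and meets $N[v_i]$, so some $v_{i+1}\in C_{i-1}\setminus C_i$ has a neighbour in $C_i$. This vertex is adjacent to $v_i$. As it lies in $C_{i-1}$, it is outside $N[v_j]$ for all $j<i$. Thus $v_1\cdots v_t$ is an induced path, a contradiction. This proves the claim.

Put $K_0=1$ and $K_{d+1}=t(K_d+1)$. We show by induction on $d$ that if $\mathrm{rk}_W(X)\ge K_d$, then $X$ contains a $d$-frame whose leaf sets are $W$-good. The case $d=0$ is the definition.

For $d+1$, the claim gives a vertex $v\in X$ and anticomplete sets $X_0,X_1\subseteq X$ of $(W\cup\{v\})$-rank at least $K_d$. Both sets meet $N[v]$, so neither contains $v$. By induction each contains a $d$-frame with $(W\cup\{v\})$-good leaf sets. Place $v$ above these two frames. ∎

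**Proof of Theorem 3.** Theorem 1 gives $1\Rightarrow3$, and $3\Rightarrow4$ is standard. The implication $1\Rightarrow2$ follows from (R5), since paths and trivially perfect graphs have unbounded rank.

*$2\Rightarrow1$.* The class is $P_t$-free for some $t$. If its rank is unbounded, Lemma 3 provides $2d$-frames for all $d$.

For a word $w=b_1\cdots b_j$ with $j<d$, let $s(w)=0b_10b_2\cdots0b_j$. Choose a word $\ell(w)$ of length $2d$ that extends $s(w)1$. The sets $\{v_{s(w)}\}\cup L_{\ell(w)}$ are connected and disjoint, and two of them touch exactly when their words are comparable. Every finite rooted forest embeds into the prefix order on binary words. So every trivially perfect graph is an induced minor of a member of $\mathcal C$, contradicting condition 2.

It remains to prove NC¹-hardness when condition 2 fails. This also gives $4\Rightarrow2$, because parity is in NC¹ but not in AC⁰ (Håstad 1986).

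*Case 1: $\mathcal C$ contains all paths.* By Barrington (1989), every NC¹ language has permutation branching programs of width 5 and polynomial length. Their product is the identity on rejected inputs and a fixed 5-cycle on accepted inputs.

On a given input, draw the program as a layered digraph with five vertices per layer. Each possible arc depends on at most one input bit. The underlying graph consists of five disjoint paths, so it belongs to $\mathcal C$. Acceptance is equivalent to reachability between two fixed vertices.

*Case 2: $\mathcal C$ is $P_t$-free for some $t$.* A path that occurs as an induced minor also occurs as an induced subgraph. So condition 2 fails because every trivially perfect graph is an induced minor of a member of $\mathcal C$.

Let $F$ be a Boolean formula built from literals and constants with binary $\land$ and $\lor$. For each assignment we construct a digraph $D(F)$ with vertex sets $\mathrm{in}(F)$ and $\mathrm{out}(F)$.

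- For a literal or constant, take a single vertex. It belongs to $\mathrm{in}$, and it belongs to $\mathrm{out}$ iff the value is true.
- For $F_1\lor F_2$, take the disjoint union, and the unions of the two $\mathrm{in}$ sets and of the two $\mathrm{out}$ sets.
- For $F_1\land F_2$, add a vertex $m$ to the disjoint union. Add arcs from $m$ to all of $D(F_1)$ and from all of $D(F_2)$ to $m$. Also add arcs from $\mathrm{out}(F_1)$ to $m$ and from $m$ to $\mathrm{in}(F_2)$. Put $\mathrm{in}(F)=\mathrm{in}(F_1)$ and $\mathrm{out}(F)=\mathrm{out}(F_2)$.

By induction, $F$ is true iff there is a path from $\mathrm{in}(F)$ to $\mathrm{out}(F)$. For a conjunction, a simple such path visits $m$ exactly once, entering from $\mathrm{out}(F_1)$ and leaving to $\mathrm{in}(F_2)$. Replacing $F$ by $1\land(F\land1)$ makes both sets fixed singletons. The underlying graph is trivially perfect and independent of the assignment, and each arc depends on at most one literal.

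Let this graph have $n$ vertices, and take branch sets for it in a member of $\mathcal C$. Choose one edge between each pair of touching branch sets. Within each branch set, keep only a root and shortest paths from the root to the chosen endpoints. These paths are induced, so at most $tn^2$ vertices remain in total. They induce a member of $\mathcal C$ with the same induced minor.

Direct the edges inside branch sets both ways. Give each edge between two branch sets the directions present in $D(F)$. This preserves reachability and is a projection. Every NC¹ language has formulas of polynomial size, so hardness follows. ∎

### A.3 Proof of Theorem 4

A *half graph of order $h$* consists of vertices $a_1,\dots,a_h,b_1,\dots,b_h$ such that $a_i$ is adjacent to $b_j$ iff $i\le j$. Other adjacencies are unrestricted.

We use the Ramsey theorem for trees (Chubb, Hirst, and McNicholl 2009) in the finite form obtained by compactness. For every $n$ there is $d$ with the following property. If the comparable pairs of binary words of length less than $d$ are coloured with two colours, then some set of these words is order-isomorphic to the words of length at most $n$ and has all its comparable pairs of one colour.

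**Lemma 4.** *For all $t$ and $h$, the $P_t$-free graphs without a half graph of order $h$ have bounded rank.*

*Proof.* Otherwise Lemma 3 gives $d$-frames in such graphs for all $d$. Colour a comparable pair $s,s'$ according to whether $v_s$ and $v_{s'}$ are adjacent. Take a homogeneous copy $w\mapsto\hat w$ of the words of length at most $n$, where $n$ is large in terms of $t$ and $h$.

For $0\le i<n$, let $u_i=v_{\widehat{0^i}}$ and $s_i=\widehat{0^i1}$. If the colour is "adjacent", the vertices $u_i$ and $v_{s_j}$ form a half graph of order $n$. So the $u_i$ are pairwise non-adjacent.

Choose a leaf set $L_j$ below each $s_j$. These sets are pairwise anticomplete, and $u_i$ has a neighbour in $L_j$ iff $i\le j$. For $i<j$, let $R_{i,j}$ be the interior of a shortest path from $u_i$ to $u_j$ through $L_j$. It has fewer than $t$ vertices.

Colour each triple $p<i<j$ by the first position in $R_{i,j}$ that holds a neighbour of $u_p$, or by 0 if there is none. By Ramsey's theorem there is a large homogeneous set of indices, which we renumber $1,2,\dots$.

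If its colour is 0, then $u_1R_{1,2}u_2R_{2,3}u_3\cdots$ is a long induced path. If its colour is $c>0$, let $a_i=u_{3i}$ and let $b_j$ be the $c$-th vertex of $R_{3j+1,3j+2}$. These vertices form a large half graph. Both outcomes are excluded. ∎

**Proof of Theorem 4(1).** By Lemma 4 and Theorems 1 and 2, it suffices to bound the order of half graphs in conflict graphs. The *pattern* of a tuple of facts records their predicates and the equalities among their arguments and the constants of $\mathcal T$. The pattern of a pair determines whether it is an edge.

Given a large half graph, Ramsey's theorem yields four indices, renumbered $1,\dots,4$, such that $(a_i,b_i,a_j,b_j)$ has the same pattern for all $i<j$. Write $a[p]$ for the $p$-th argument of $a$. By homogeneity:

- if $a_2[p]=b_3[q]$, then $a_3[p]=b_4[q]=a_1[p]=b_2[q]$;
- if $a_3[p]=b_2[q]$, then $a_2[p]=b_1[q]=a_4[p]=b_3[q]$.

So $(a_2,b_3)$ and $(a_3,b_2)$ have the same pattern. Only the first pair is an edge, a contradiction. ∎

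**Proof of Theorem 4(2).** Let $H$ be the infinite graph on all facts over the predicates of $\mathcal T$ whose edges are the two-element conflicts. Its finite induced subgraphs are conflict graphs, and it has arbitrarily long induced paths. Permutations of constants that fix those of $\mathcal T$ are automorphisms, with finitely many orbits on pairs of vertices. Hence all finite distances in $H$ are bounded by some $d$.

*Claim: for infinitely many $L$, the graph $H$ contains one of the following.*

*(i) An induced cycle on $2L+2$ or $2L+3$ vertices.*

*(ii) Anticomplete induced paths $x_1\cdots x_L$ and $y_1\cdots y_L$, and a further vertex $q$. The vertex $q$ is adjacent to $x_1$ and $x_L$, and it is adjacent to $x_i$ iff it is adjacent to $y_i$.*

We may assume that all induced cycles have fewer than $c$ vertices, for some $c\ge3$. Suppose that, for some $K\ge3$, no vertex outside an induced path has more than $K$ neighbours on it. Take a very long induced path $P$, and a path $Q$ with at most $d$ edges between its ends. At most $(d+1)K$ vertices of $P$ touch $Q$, and they include both ends. So two consecutive such vertices $u,u'$ enclose at least $c$ vertices of $P$ that are anticomplete to $Q$. A shortest path from $u$ to $u'$ through $Q$ closes this segment into an induced cycle on more than $c$ vertices, a contradiction.

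Thus there are induced paths $P$ and vertices $q\notin P$ with arbitrarily many neighbours on $P$. Consecutive neighbours of $q$ are at distance less than $c$ along $P$.

For any $n$, we can therefore find arbitrarily many pairwise anticomplete subpaths that begin and end with a neighbour of $q$ and contain exactly $n$ such neighbours. Each has at most $cn$ vertices. Two of them have the same length and the same adjacencies to $q$, which gives (ii) with $L\ge n$. This proves the claim.

Given $z\in\{0,1\}^{L-1}$, take vertices $(i,b)$ for $1\le i\le L$ and $b\in\{0,1\}$, and a vertex $q$. For $i<L$, join $(i,b)$ and $(i+1,b\oplus z_i)$ in both directions. This creates two disjoint paths. Then add the following.

- In case (i), add the arcs $(1,1)\to q\to(1,0)$. Also add a directed path from $(L,0)$ to $(L,1)$ with one or two new interior vertices, to match the length of the cycle.
- In case (ii), add $q\to(i,b)$ for both values of $b$ whenever $q$ is adjacent to $x_i$. Also add the arc $(L,0)\to q$.

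For every $z$, the underlying graph is isomorphic to the induced subgraph given by the claim. The arc $q\to(1,0)$ lies on a cycle iff the path starting at $(1,0)$ ends at $(L,0)$, that is, iff $z$ has even parity.

AC⁰ circuits for $\mathrm{res}$ would thus compute parity in constant depth and polynomial size for infinitely many input lengths. This contradicts the lower bound of Håstad (1986), which holds for all sufficiently large lengths. ∎

### A.4 Proof of Theorem 5

**Proof of item 1.** By Theorem 2, it suffices to bound the rank of every graph $H$ obtained from a conflict graph by deleting the edges within the classes of an equivalence relation $\approx$.

*Functional dependencies.* Equivalent sets of FDs have the same conflicts, and facts over different predicates do not conflict. So consider one predicate with FDs $X_i\to Y_i$, where $X_1\subseteq\dots\subseteq X_r$. We show by downward induction on $j$ that a set of facts satisfying the first $j$ FDs has rank at most $r-j+2$ in $H$. For $j=r$ the set has no edges.

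For $j<r$, facts that differ on $X_{j+1}$ do not conflict, so by (R1) we may assume that all facts agree on $X_{j+1}$. Divide them into *parts* according to their values on $Y_{j+1}$. Each part satisfies the first $j+1$ FDs, and facts in different parts conflict.

Suppose that the set has rank at least $k+1$ with $k\ge3$. Take anticomplete connected subsets $A,B$ of rank at least $k$, and an edge $aa'$ of $A$. Then $a\not\approx a'$. Every $b\in B$ shares its part or its $\approx$-class with $a$, and likewise with $a'$.

If $a$ and $a'$ are in different parts, then every $b\in B$ has the part of one of them and the class of the other. In that case $B$ is complete bipartite and has rank at most 2, which is impossible. So $a$ and $a'$ are in the same part. No $b$ is equivalent to both, so $B$ lies within that part. By induction, $k\le r-j+1$. The rank of the set is therefore at most $\max(3,r-j+2)=r-j+2$.

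*Ontologies.* Two facts are adjacent in the conflict graph iff each is consistent and they assert disjoint concepts of a common constant. Both concepts are then exposed. Since $\mathcal T$ is tame, a non-isolated fact makes exactly one assertion of an exposed concept. Call that concept its *type*. Within a component of the conflict graph, these assertions all concern the same constant, and adjacency depends only on types.

Suppose that a component of $H$ contains three pairwise anticomplete edges $a_ib_i$ with the same ordered pair of types. Then $a_i\approx b_j$ for all $i\ne j$, so $a_1\approx b_2\approx a_3\approx b_1$. This contradicts the fact that $a_1b_1$ is an edge of $H$.

If there are $p$ types, a component therefore has at most $2p^2$ pairwise anticomplete edges. By (R6), the rank is bounded. ∎

**Proof of item 2.** Membership in NL holds because the preference graph is first-order definable and NL is closed under complement. For hardness, we first represent an arbitrary bipartite graph $\Gamma$ by a dataset.

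*Functional dependencies.* Fix a predicate whose FDs are not equivalent to an lhs chain. Call an attribute set *closed* if, for each FD $X\to Y$, it contains $Y$ whenever it contains $X$. Two facts conflict iff the set of attributes on which they agree is not closed.

We claim that there are non-closed sets $S,S'$ whose intersection is closed. Suppose otherwise, and put $Y_0=\emptyset$. As long as some non-closed set contains $Y_{i-1}$, there is a least such set $X_i$; let $Y_i$ be its closure. The process terminates because $Y_{i-1}\subseteq X_i\subsetneq Y_i$. The FDs $X_i\to Y_i$ follow from $\mathcal T$ and have an lhs chain.

Given a non-closed set $S$, take the largest $i$ with $Y_i\subseteq S$. Then $X_{i+1}\subseteq S$ and $Y_{i+1}\not\subseteq S$, so $S$ is also non-closed for the chain. The two sets of FDs thus have the same closed sets and are equivalent, a contradiction.

For each edge $uv$ of $\Gamma$, with $u$ on the left, create a fact with the following values:

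- a fixed constant on $S\cap S'$;
- $u$ on $S\setminus S'$;
- $v$ on $S'\setminus S$;
- a constant private to the edge on all other attributes.

Two of these facts agree exactly on $S$ if their edges share the left end, on $S'$ if they share the right end, and on $S\cap S'$ otherwise. So the conflict graph is the line graph of $\Gamma$.

*Ontologies.* Take a satisfiable role $R$ and satisfiable basic concepts $B_1,B_2$ with $\mathcal T\models\exists R\sqsubseteq\neg B_1$ and $\mathcal T\models\exists R^-\sqsubseteq\neg B_2$. Create $R(u,v)$ for each edge $uv$ of $\Gamma$, with $u$ on the left. Add one fact asserting $B_1$ of each left vertex and one asserting $B_2$ of each right vertex, using fresh constants for any additional arguments. Each fact is consistent, and the conflict graph is $\Gamma$ with every edge subdivided once.

*The reduction.* Take a digraph with distinct vertices $a,b$, and add a new arc $e^*=(b,a)$, in parallel with any existing one. Obtain the bipartite graph $\Gamma$ by replacing every arc $e=(u,v)$ with an undirected path $u\,e_1e_2e_3\,v$. Build the dataset for $\Gamma$ as above.

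Let $p_e$ be the fact representing the edge $e_1e_2$. Let $q_e$ be the fact representing the edge $e_2e_3$ in the FD case, and the vertex $e_2$ in the ontology case. The edges $p_eq_e$ form a matching in the conflict graph. Deleting them leaves one component for each non-isolated vertex of the digraph. For $e=(u,v)$, the fact $p_e$ lies in the component of $u$, and $q_e$ lies in the component of $v$.

Partition the facts into the blocks $\{p_e,q_e\}$ and singletons. Give the blocks distinct numbers in $\{0,\dots,N\}$, with $N$ polynomially bounded. In block $j$, give $p_e$ the attribute values $(2j+1,\,2(N-j)+1)$, and give any other fact the values $(2j,\,2(N-j))$. There are no ties.

The two criteria disagree on facts from different blocks, and both prefer $p_e$ to $q_e$. Each matching edge therefore carries only the arc $p_e\to q_e$, while every other conflict is a 2-cycle. It follows that
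$$p_{e^*}\succ^d q_{e^*}\iff e^*\text{ lies on no cycle}\iff b\text{ is not reachable from }a .$$

Numbering the blocks by the indices of the possible vertices and arcs makes the reduction computable in AC⁰. The problem is thus NL-hard and not in AC⁰. Any fixed ruleset in $\mathcal{PL}_{\mathsf{DL}}$ can be evaluated in AC⁰, so no compilation exists. ∎
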